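# One Maximum Is Enough: A Short Proof of the Parametric Efficiency of Quadratic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic neuron multiplies exactly. Using this fact, Fan *et al.* bounded the number of parameters that a quadratic ReLU network needs to approximate a Sobolev function on a cube or a Hölder function on a manifold. Most of their argument goes into joining local Taylor polynomials by partitions of unity. *Can the polynomials be joined without this machinery?* We show that it suffices to subtract from each polynomial a large multiple of a penalty that vanishes on its own cell, and then take the maximum. This adds no error, and the maximum costs one neuron per cell. Both approximation theorems follow from this observation, Taylor's theorem, and compactness. On the cube we recover the explicit bound $4d^n(N+1)^d(d+n-1)$ with every weight and bias counted. On a manifold we recover the bound $c\,C_{\mathcal M}\epsilon^{-d/(n+\beta)}$, where for small $\epsilon$ the constant $c$ depends only on $n$ and $d$.

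## 1 Introduction

A smooth function is close to a polynomial near every point. A constructive approximation theorem for neural networks therefore has two tasks: to compute the local polynomials, and to assemble them into one function. Quadratic neurons [2] make the first task immediate, since they compute products without error.

Fan *et al.* [1] made this the basis of their theory of parametric efficiency. Their Theorem 1 approximates the unit ball of $\mathcal W^{n,\infty}([0,1]^d)$ with an explicit number of parameters of order $\epsilon^{-d/n}$. Their Theorem 2 gives the corresponding result on a manifold. Both remove the factor $\log(1/\epsilon)$ from the conventional constructions in [3], [4].

The second task, however, is no easier in [1] than in [3], [4]. On the cube, the proof builds a partition of unity from trapezoids, estimates its overlaps, and expands each localized monomial as a nested product. On a manifold, it also needs a smooth partition of unity, approximate indicators of charts, and two lemmas from [4] to control their effects. *Is any of this necessary?*

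It is not. Suppose that $p_j$ approximates the target wherever a nonnegative function $t_j$ vanishes, and that these zero sets cover the domain. Then, for large $L$,

$$\max_j\,(p_j-Lt_j)$$

approximates the target everywhere to the same tolerance. A single quadratic neuron provides a penalty that vanishes exactly on a given ball. This paper makes two contributions:

- We prove a patching lemma for this maximum (Lemma 1). It requires no information about the shapes or overlaps of the cells, and no error estimate outside a cell.
- We deduce Theorems 1 and 2 of [1] from it, with their parameter bounds, using no result from approximation theory other than Taylor's theorem.

The Barron space results of [1] are independent of these two theorems and are not treated here.

## 2 Related Works

**Approximation by local polynomials.** Yarotsky [3] combined Taylor polynomials through a partition of unity, and Chen *et al.* [4] extended the scheme to manifolds. It remains the route taken in a recent exposition [5]. Lu *et al.* [6] and Nagler and Langer [7] instead approximate away from cell boundaries and repair the remaining region by medians. For activations that multiply exactly, Li *et al.* [8] and Belomestny *et al.* [9] reproduce global polynomials or splines and then invoke the approximation theory of those systems. Several of these works obtain properties that we do not seek, such as bounded weights or control of derivatives. Table 1 compares only how the global approximant is obtained.

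*Table 1. Ways to obtain a global approximant.*

| Work | Device | What must be established |
|---|---|---|
| [1], [3], [4] | Partition of unity | Partition identity, overlaps, products, chart cutoffs |
| [6], [7] | Median of shifted networks | Cell lookup, repair near boundaries |
| [8], [9] | Global polynomials or splines | A projection or spline approximation theorem |
| [10] | Maximum of truncated pieces | Trapezoidal cutoffs, errors on neighboring cells |
| This paper | Maximum of penalized pieces | A positive continuous function on a compact set has a positive minimum |

**Approximation by maxima.** The closest work is that of Nakada and Imaizumi [10], who already join local approximations by a maximum. They truncate each one to a trapezoidal shape, add those with disjoint supports, and maximize over the sums. Our lemma dispenses with the truncation and with the analysis of neighboring cells.

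The ideas behind the lemma are classical. Patching by maxima occurs in the lattice proof of the Stone–Weierstrass theorem [11], and a supremum of penalized values is McShane's extension formula [12]. A large multiple of a constraint violation is an exact penalty in optimization [13], and a related additive cutoff for ReLU networks appears in [14]. Hanin and Sellke [15] compute running maxima with narrow ReLU networks, and the recursion we use for this purpose is Lindley's [16]. Our contribution is the short proof obtained by combining these ideas. The approximation rates are not new.

## 3 Theory of Efficiency

### 3.1 Preliminaries

Let $\sigma(t)=\max\{t,0\}$. A *signal* is an input coordinate or the output of a neuron. A quadratic neuron reads a vector $\mathbf z$ of earlier signals and returns

$$\sigma\big((\mathbf w_1^\top\mathbf z+b_1)(\mathbf w_2^\top\mathbf z+b_2)+\mathbf w_3^\top(\mathbf z\odot\mathbf z)+b_3\big),\tag{1}$$

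where $\odot$ is the entrywise product. The output of a network is an affine function of its signals. Connections may skip layers, as in [3] and in the nested products of [1]. We count as a *parameter* every weight or bias that the architecture does not fix at zero, including those of the output.

We use three special cases of (1).

- **Affine neuron.** On $k$ signals, $\sigma(\mathbf w^\top\mathbf z+b)$ costs at most $k+2$ parameters, one of which is $b_2=1$.
- **Ball neuron.** On $k$ signals, $\sigma(\|\mathbf z-\mathbf a\|_2^2-r^2)$ costs at most $2k+2$ parameters: take $\mathbf w_1=-2\mathbf a$, $b_2=1$, $\mathbf w_3=(1,\dots,1)^\top$ and $b_3=\|\mathbf a\|_2^2-r^2$. It vanishes exactly when $\|\mathbf z-\mathbf a\|_2\le r$.
- **Product neuron.** For nonnegative signals, $z_1z_2=\sigma(z_1z_2)$ costs $2$ parameters. The number $S$ of monomials of degrees $1,\dots,m$ in $d$ nonnegative signals is at most $md^m$. Computing each from one of lower degree, we obtain all of them with at most $2S$ parameters.

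### 3.2 Efficiency: Functions in a Sobolev Space

**Definition 1 (Function space).** For positive integers $n,d$, let $F_{n,d}$ consist of the functions on $[0,1]^d$ whose weak derivatives of orders $0,\dots,n$ all have $L^\infty$ norm at most $1$. We identify each such function with its $C^{n-1}$ representative.

**Lemma 1 (Patching).** *Let $f$ be continuous on a compact set $X$ of inputs. Let $p_j$ and $t_j$, $1\le j\le J$, be affine functions of the signals of a quadratic network, such that any two pairs $(p_j,t_j)$, $(p_k,t_k)$ together involve at most $T$ signals. Suppose that, on $X$,*

1. *each $t_j$ is nonnegative, and at every point some $t_j$ vanishes;*
2. *$|f-p_j|<\epsilon$ wherever $t_j=0$.*

*Then adding at most $J(T+3)$ parameters gives a network $\hat f$ with $\sup_X|f-\hat f|<\epsilon$.*

*Proof.* Put $q_j=p_j-Lt_j$ with $L>0$. On the compact set $\{p_j\ge f+\epsilon\}$, the continuous function $t_j$ is positive, hence bounded away from zero. So for large $L$ we have $q_j<f+\epsilon$ on all of $X$, for every $j$. At each point some $t_j$ vanishes, and there $q_j=p_j>f-\epsilon$. Thus $\hat f=\max_jq_j$ satisfies $|f-\hat f|<\epsilon$ on $X$, and the supremum is attained.

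To compute $\hat f$, set

$$u_1=0,\qquad u_j=\sigma(u_{j-1}+q_{j-1}-q_j)\quad(2\le j\le J).\tag{2}$$

Then $u_j+q_j=\max\{u_{j-1}+q_{j-1},\,q_j\}$, so $\hat f=u_J+q_J$. This output and each of the $J-1$ affine neurons in (2) read at most $T+1$ signals, and so cost at most $T+3$ parameters each. ∎

**Theorem 1** (Theorem 1 of [1]). *Let $n,d\ge1$ and $\epsilon\in(0,1)$, and put*

$$N=\left\lceil\Big(\frac{n!}{2^dd^n}\,\frac{\epsilon}{2}\Big)^{-1/n}\right\rceil .$$

*There is a quadratic ReLU architecture with at most $4d^n(N+1)^d(d+n-1)$ parameters that, with suitable weights, approximates any $f\in F_{n,d}$ within $\epsilon$ in $L^\infty$.*

**Sketch of the proof.** Give each cell of a grid a Taylor polynomial and a ball neuron, and apply Lemma 1.

*Proof.* **Step 1: Construct the local pieces.** Divide $[0,1]^d$ into $K^d$ equal cubes, where

$$K=\left\lceil\frac d2\Big(\frac{2}{n!\,\epsilon}\Big)^{1/n}\right\rceil\le\left\lceil\frac N2\right\rceil\le\frac{N+1}2 .$$

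For each center $\mathbf a$, let $p_{\mathbf a}$ be the Taylor polynomial of $f$ at $\mathbf a$ of degree $n-1$, and let

$$t_{\mathbf a}(\mathbf x)=\sigma\Big(\|\mathbf x-\mathbf a\|_2^2-\frac{d}{4K^2}\Big).$$

This penalty vanishes on the cube centered at $\mathbf a$. Wherever it vanishes, $\|\mathbf x-\mathbf a\|_1\le\sqrt d\,\|\mathbf x-\mathbf a\|_2\le d/(2K)$, so Taylor's theorem gives

$$|f(\mathbf x)-p_{\mathbf a}(\mathbf x)|\le\frac{\|\mathbf x-\mathbf a\|_1^n}{n!}\le\frac1{n!}\Big(\frac d{2K}\Big)^n\le\frac\epsilon2 .$$

(The remainder bound passes from smooth functions to $F_{n,d}$ by mollification and continuity.) Hence conditions 1 and 2 of Lemma 1 hold.

**Step 2: Count the parameters.** Every $p_{\mathbf a}$ is an affine function of the same $S\le(n-1)d^{n-1}$ monomials, so Lemma 1 applies with $J=K^d$ and $T=S+2$. The resulting architecture does not depend on $f$. The monomials, the penalties and the maximum together cost

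$$W\le2S+K^d(2d+2)+K^d(S+5)\le d^n(3n+2d+4)K^d.\tag{3}$$

Unless $d=n=1$, we have $3n+2d+4\le8(d+n-1)$, and $K^d\le(N+1)^d/2$ gives the claim. If $d=n=1$, then $K=\lceil1/\epsilon\rceil$ and $N=\lceil4/\epsilon\rceil$, so $W\le9/\epsilon+9\le16/\epsilon+4\le4(N+1)$. ∎

**Remark 1.** The count in [1] charges only for multiplications, and leaves out the trapezoids and the output coefficients. Bound (3) includes every parameter. Even so, for $d\ge2$ it is smaller than the bound of Theorem 1 by a factor of at least $2^{d-1}$.

### 3.3 Efficiency: Functions on a Manifold

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional submanifold without boundary. This is the setting of [1], where boundedness and positive reach serve to select an atlas of the following kind.

**Definition 2 (Affine atlas).** An affine atlas consists of sets $U_i=\{\mathbf x\in\mathcal M:\|\mathbf x-\mathbf c_i\|_2<r_i\}$, $1\le i\le C_{\mathcal M}$, that cover $\mathcal M$, together with affine maps $\psi_i:\mathbb R^D\to\mathbb R^d$. Each $\psi_i$ restricts to a chart from $U_i$ onto an open set of $\mathbb R^d$ contained in $[0,1]^d$.

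Such an atlas exists by compactness, since the inverse function theorem makes a translated and rescaled tangent projection a chart near each point. Our result holds for every affine atlas. In particular, it holds for the atlas of [1], with the same $C_{\mathcal M}$.

**Definition 3 (Hölder class).** Let $n\ge1$ and $\beta\in(0,1]$. A function $h:\mathcal M\to\mathbb R$ is in $H^{n,\beta}$ if each $g_i=h\circ(\psi_i|_{U_i})^{-1}$ is $C^n$ and

$$|D^{\alpha}g_i(\mathbf y)-D^{\alpha}g_i(\mathbf y')|\le\|\mathbf y-\mathbf y'\|_2^\beta\qquad\big(|\alpha|=n,\ \ \mathbf y,\mathbf y'\in\psi_i(U_i)\big).$$

**Theorem 2** (Theorem 2 of [1], with an explicit constant). *Put $s=n+\beta$ and $c=16nd^n(2d)^d$. There is $\epsilon_0>0$, independent of $h$, with the following property. For every $h\in H^{n,\beta}$ and $0<\epsilon\le\epsilon_0$, some quadratic ReLU network $\hat h$ with at most*

$$c\,C_{\mathcal M}\,\epsilon^{-d/s}$$

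*parameters satisfies $\sup_{\mathcal M}|h-\hat h|<\epsilon$. The same holds for all $\epsilon>0$ with $c$ replaced by $c\max\{1,\|h\|_\infty/\epsilon_0\}^{d/s}$.*

**Sketch of the proof.** Repeat the preceding construction in each chart, and add to each penalty a ball neuron that vanishes only inside that chart. One application of Lemma 1 then joins all cells of all charts.

*Proof.* **Step 1: Choose the scale.** By compactness, there is $\theta\in(0,1)$ such that the compact sets

$$\mathcal M_i=\{\mathbf x\in\mathcal M:\|\mathbf x-\mathbf c_i\|_2\le\theta r_i\}\subset U_i$$

still cover $\mathcal M$. Choose $\rho>0$ so that, for every $i$, the open set $\psi_i(U_i)$ contains the $\rho$-neighborhood of $\psi_i(\mathcal M_i)$. Define

$$\epsilon_0=\min\big\{\rho,\ ((d+2)(D+2))^{-1/d}\big\}^{s}.$$

For $\epsilon\le\epsilon_0$, put $K=\lfloor d\epsilon^{-1/s}\rfloor+1$. Then

$$d/K<\epsilon^{1/s}\le\rho,\qquad(d+2)(D+2)\le K^d\le(2d)^d\epsilon^{-d/s}.\tag{4}$$

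**Step 2: Construct the local pieces.** Let $\mathbf y_i=\sigma(\psi_i(\mathbf x))$, with $\sigma$ applied entrywise. These signals are nonnegative, and they equal $\psi_i(\mathbf x)$ on $U_i$. Divide $[0,1]^d$ into $K^d$ equal cubes. In each cube that meets $\psi_i(\mathcal M_i)$, pick a point $\mathbf a\in\psi_i(\mathcal M_i)$. Let $p_{i,\mathbf a}$ be the degree-$n$ Taylor polynomial of $g_i$ at $\mathbf a$, evaluated at $\mathbf y_i$, and let

$$t_{i,\mathbf a}=\sigma\big(\|\mathbf x-\mathbf c_i\|_2^2-\theta^2r_i^2\big)+\sigma\big(\|\mathbf y_i-\mathbf a\|_2^2-d/K^2\big).$$

The cubes have diameter $\sqrt d/K$, so the zero sets of these penalties cover $\mathcal M$.

Suppose that $t_{i,\mathbf a}$ vanishes at $\mathbf x\in\mathcal M$. Then $\mathbf x\in\mathcal M_i$, so $h(\mathbf x)=g_i(\mathbf y_i)$. Also $\|\mathbf y_i-\mathbf a\|_2\le\|\mathbf y_i-\mathbf a\|_1\le d/K<\rho$, so the segment from $\mathbf a$ to $\mathbf y_i$ lies in $\psi_i(U_i)$. By Taylor's theorem, for some $\boldsymbol\xi$ on this segment,

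$$|h(\mathbf x)-p_{i,\mathbf a}(\mathbf x)|=\Big|\sum_{|\alpha|=n}\frac{D^\alpha g_i(\boldsymbol\xi)-D^\alpha g_i(\mathbf a)}{\alpha!}(\mathbf y_i-\mathbf a)^\alpha\Big|\le\frac{(d/K)^{s}}{n!}<\epsilon .$$

Hence conditions 1 and 2 of Lemma 1 hold on $X=\mathcal M$.

**Step 3: Count the parameters.** For each chart, $\mathbf y_i$ and the first ball neuron cost at most $d(D+2)+2D+2\le(d+2)(D+2)$ parameters. The $S\le nd^n$ monomials in $\mathbf y_i$ cost at most $2S$. For each point $\mathbf a$, the second ball neuron costs at most $2d+2$.

Each pair $(p_{i,\mathbf a},t_{i,\mathbf a})$ involves at most $S+2$ signals, so Lemma 1 applies with $J\le C_{\mathcal M}K^d$ and $T=2S+4$. By (4), the total is at most

$$C_{\mathcal M}\big[(d+2)(D+2)+(4S+2d+9)K^d\big]\le16nd^nC_{\mathcal M}K^d\le c\,C_{\mathcal M}\epsilon^{-d/s}.$$

For the last assertion, use the network built for $\epsilon_0$ when $\epsilon_0<\epsilon\le\|h\|_\infty$. When $\epsilon>\|h\|_\infty$, use the zero network, which has no parameters. ∎

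**Remark 2 (The constant and the exponent).** The constant is called universal in [1], although the one produced there depends on the atlas and on derivative bounds for the target and the partition of unity. Ours depends only on $n$ and $d$ once $\epsilon\le\epsilon_0$. No constant independent of $h$ can serve for all $\epsilon>0$: the function $h\equiv2\epsilon$ needs at least one parameter, while $\epsilon^{-d/s}\to0$ as $\epsilon\to\infty$.

The final count in [1] also absorbs a term $d^{3.75}/\epsilon$, spent on radial functions, into $O(\epsilon^{-d/s})$. That step requires $d\ge s$. Ball neurons are exact, so the proof above covers $d<s$ as well.

## 4 Discussion and Conclusion

Like the theorems of [1], our statements bound the number of parameters and place no restriction on depth or on the size of the weights. The constant $L$ may be large, and recursion (2) is deep.

If a depth independent of $\epsilon$ is wanted on the cube, the grouping of [10] provides it. Since $\hat f>-2$, we have $\hat f=\max_{\mathbf a}\sigma(q_{\mathbf a}+2)-2$. For large $L$, the term $\sigma(q_{\mathbf a}+2)$ vanishes at all points of the cube at distance at least $\sqrt d/K$ from $\mathbf a$. Group the cells by their grid indices modulo $2d$. Within a group at most one term is nonzero at any point, so the maximum over the group is a sum. Recursion (2) then runs over at most $(2d)^d$ sums, and the network still has $O(\epsilon^{-d/n})$ parameters.

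We have derived both approximation theorems of [1] from one elementary lemma. The quadratic terms of the neuron are used only to form monomials and to detect balls. The passage from local to global approximation, across cells and charts alike, is a single maximum.
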